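# On the Linear Convergence of Sinkhorn's Algorithm: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qu, Galichon, Gao, and Ugander proved that Sinkhorn's algorithm converges globally and linearly on every indecomposable non-negative matrix that admits finite scalings, at a rate governed by the algebraic connectivity of a bipartite graph. We give a short, self-contained proof of this theorem under the same assumptions, with a contraction factor that is never larger. After a compactness argument, the proof consists of differentiating one function of one variable twice. We also give a second derivation, by data processing, which shows that the marginal errors themselves contract at this rate. Finally, an exact identity for these errors yields the upper bound in the authors' asymptotic theorem in a few lines.

## 1. Introduction

Rescaling a table of non-negative numbers to match prescribed totals is an old problem in statistics, economics, and transportation. Given $A\in\mathbb R_+^{n\times m}$ and positive vectors $p\in\mathbb R^n$, $q\in\mathbb R^m$ with equal sums, the *matrix balancing* problem asks for positive diagonal matrices $D^1,D^0$ such that $D^1AD^0$ has row sums $p$ and column sums $q$. Sinkhorn's algorithm (Sinkhorn 1964) corrects the rows and the columns in turn.

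Qu et al. (2023) showed that maximum likelihood estimation of Luce choice models is a problem of this kind, typically with a sparse $A$. This led them to their main convergence result (their Theorem 3): every iteration removes a fixed fraction of the optimality gap, proportional to the algebraic connectivity of the graph of $A$. Their proof establishes coercivity through six cases, derives strong convexity and smoothness from matrix inequalities, and then invokes a general theorem on alternating minimization. It is natural to ask how much of this is needed.

Our main contribution is a proof that needs only one-variable calculus, the Rayleigh quotient, and the fact that an unbounded closed convex set contains a ray. The result is Theorem 1, and its entire proof is Appendix A.1.

Our remaining contributions concern the errors in the row and column sums, and are not needed for that proof. Theorem 2 shows that these errors contract at the same rate, which gives a second route to Theorem 1. Theorem 3 recovers the asymptotic bound of Qu et al. without computing a Jacobian.

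## 2. Related Work

Idel (2016) surveys matrix balancing, including the classical use of convex potentials to prove that scalings exist. We discuss only the work closest to ours.

**Optimization Methods.** Luo and Tseng (1992) obtain linear convergence with an unspecified rate. Explicit rates based on the analysis of Beck and Tetruashvili (2013) are due to Carlier (2022) for positive kernels and to Qu et al. (2023) for non-negative matrices. Wang (2026, Appendix B.3) restates the latter theorem and refers to the original proof, which is the only earlier proof we know. For positive matrices, Chen and Xu (2026) combine relative smoothness with a Polyak–Łojasiewicz inequality.

The closest predecessor of our main argument is Both (2019, Theorem 4.1). To analyze alternating minimization, he moves one block part of the way toward an optimum, and obtains one contraction factor per block. We take both ideas from him. His theorem assumes a globally Lipschitz block gradient, which the Sinkhorn potential lacks, and we do not invoke it.

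**Spectral and Markov Chain Methods.** Franklin and Lorenz (1989) prove contraction in Hilbert's metric for positive matrices. Knight (2008) identifies the asymptotic rate for doubly stochastic scaling, and Gao et al. (2026) give a nonasymptotic local analysis. For doubly stochastic scaling, He (2026) proves global contraction of a different potential, at a rate set by the scaled matrix.

Brossard and Leuridan (2016) and Akyildiz et al. (2025) study Sinkhorn's iterations through products of Markov kernels, and Theorems 2 and 3 adopt this viewpoint. The proof of Theorem 2 also uses two known devices. One is integrating a $\chi^2$ contraction to obtain an entropy contraction (see Choi et al. 1994). The other is writing the decrease of the potential as a relative entropy (see Altschuler et al. 2017).

## 3. Preliminaries on Matrix Balancing

Let $G$ be the bipartite graph that joins row $i$ to column $j$ when $A_{ij}>0$. We work under the two hypotheses of Qu et al.

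**Assumption 1 (Uniqueness).** The graph $G$ is connected.

**Assumption 2 (Strong Existence).** One of the following holds.

**(a)** Some non-negative matrix $A'$ with the same support as $A$ has row sums $p$ and column sums $q$.

**(b)** Whenever a set $N$ of rows contains all neighbors of a set $M$ of columns, $\sum_{i\in N}p_i\ge\sum_{j\in M}q_j$. The inequality is strict if an edge joins $N$ to a column outside $M$.

The two forms are known to be equivalent, but we argue from each directly. Qu et al. state (b) for proper subsets. The other cases are automatic: if $M$ contains every column then $N$ contains every row, and if $N$ contains every row then (b) follows from $q>0$.

We take $m,n\ge2$, since otherwise one iteration solves the problem exactly.

### 3.1. The Potential Function

For $u\in\mathbb R^m$ and $v\in\mathbb R^n$, define
$$
P_{ij}(u,v):=A_{ij}e^{u_j-v_i},\qquad g(u,v):=\sum_{ij}P_{ij}(u,v)+p^Tv-q^Tu .
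$$
The function $g$ is convex, with $\nabla_ug=P^T\mathbf 1-q$ and $\nabla_vg=p-P\mathbf 1$. Minimizing over $v$ therefore corrects the rows, and minimizing over $u$ corrects the columns. Starting from any $u^{(0)}$, Sinkhorn's algorithm is
$$
v^{(t)}=\arg\min_v g(u^{(t)},v),\qquad u^{(t+1)}=\arg\min_u g(u,v^{(t)}),\qquad t\ge0 .
$$
Write $g^*:=\inf g$, and let $\Delta_t:=g(u^{(t)},v^{(t)})-g^*$ be the optimality gap. The normalized initial sub-level set and its radius are
$$
\Omega:=\{(u,v)\perp\mathbf 1_{m+n}:\ g(u,v)\le g(u^{(0)},v^{(0)})\},\qquad B:=\sup_{(u,v)\in\Omega}\|(u,v)\|_\infty .
$$
Shifting all coordinates of $(u,v)$ by one constant changes neither $P$ nor $g$. No update increases $g$, so every point visited by the algorithm has a shift in $\Omega$.

### 3.2. Algebraic Connectivity

Let $\mathcal D(x)$ be the diagonal matrix with diagonal $x$. The algebraic connectivity $\lambda$ is the second smallest eigenvalue of the Laplacian
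$$
\mathcal L:=\begin{bmatrix}\mathcal D(A\mathbf 1)&-A\\-A^T&\mathcal D(A^T\mathbf 1)\end{bmatrix}.
$$
It is positive by Assumption 1, and its Rayleigh quotient characterization gives
$$
\sum_{ij}A_{ij}(h_j-k_i)^2\ \ge\ \lambda\left(\|h\|_2^2+\|k\|_2^2\right)\qquad\text{for all }(h,k)\perp\mathbf 1_{m+n}. \tag{1}
$$
Let $l_0$ be the largest column sum of $A$ and $l_1$ the largest row sum. Taking $k=0$ or $h=0$ in (1) shows that $\lambda\le\min\{l_0,l_1\}$. Hence
$$
\kappa_0:=e^{-4B}\lambda/l_0\qquad\text{and}\qquad\kappa_1:=e^{-4B}\lambda/l_1
$$
lie in $(0,1]$ whenever $B$ is finite.

## 4. Linear Convergence of Sinkhorn's Algorithm

We now state the results and explain the idea behind each. Complete proofs are in Appendix A.

### 4.1. Global Linear Convergence

**Theorem 1 (Global Linear Convergence).** *Under Assumptions 1 and 2, $B$ is finite, and for all $t\ge0$,*
$$
\Delta_{t+1}\ \le\ (1-\kappa_0)(1-\kappa_1)\,\Delta_t\ \le\ \Big(1-e^{-4B}\frac{\lambda}{\min\{l_0,l_1\}}\Big)\Delta_t . \tag{2}
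$$

The outer inequality is Theorem 3 of Qu et al. (2023), with the same constants $B,\lambda,l_0,l_1$.

The proof compares two moves from a point $(u,v)$ whose row sums are correct. The first goes straight to an optimum $(u+h,v+k)$. The second changes only $u$, by $\kappa_0h$, so the column update does at least as well as this move. The comparison is made by the function
$$
\varphi(s)=\kappa_0\,g(u+sh,v+sk)-g(u+s\kappa_0h,v).
$$
Correct row sums give $\varphi'(0)=0$, and (1) gives $\varphi''\ge0$ on $[0,1]$. Thus $\varphi(1)\ge\varphi(0)$, which says that the second move removes at least a fraction $\kappa_0$ of the gap.

**Remark 1 (Comparison with the Original Proof).** The constant in (2) comes from the same two estimates as in Qu et al., namely (1) and $e^{-2B}\le e^{u_j-v_i}\le e^{2B}$. Table 1 shows what is saved in using them. General theorems on alternating minimization must also be adapted before they apply to $g$, because its curvature bounds hold only on bounded sets and modulo shifts. No adaptation is needed for $\varphi$, which evaluates $g$ on just two segments in the cube $[-B,B]^{m+n}$.

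**Table 1.** Ingredients of the two proofs.

| | Qu et al. (2023) | Appendix A.1 |
|---|---|---|
| Finiteness of $B$ | six cases, with sub-cases | growth of $g$ along a ray |
| Curvature | Hessian ordering by Gershgorin's theorem, and block Lipschitz constants | $\varphi''\ge0$ |
| Contraction | Theorem 5.2 of Beck and Tetruashvili (2013) | $\varphi(1)\ge\varphi(0)$ |
| Factor obtained | $1-\max\{\kappa_0,\kappa_1\}$ | $(1-\kappa_0)(1-\kappa_1)$ |

### 4.2. Contraction of the Marginal Errors

The algorithm visits the matrices $R_0,C_1,R_1,C_2,\dots$, where
$$
R_t:=P(u^{(t)},v^{(t)}),\qquad C_t:=P(u^{(t)},v^{(t-1)}).
$$
The matrix $R_t$ has row sums $p$, and we call its column sums $c^{(t)}$. The matrix $C_t$ has column sums $q$, and we call its row sums $r^{(t)}$. The updates read
$$
R_t=\mathcal D(p/r^{(t)})\,C_t,\qquad C_{t+1}=R_t\,\mathcal D(q/c^{(t)}), \tag{3}
$$
with operations on vectors taken entrywise. For positive vectors with equal sums, let $D_{\rm KL}(y\|x):=\sum_jy_j\log(y_j/x_j)$.

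**Theorem 2 (Contraction of Marginal Errors).** *Under Assumptions 1 and 2, with $\rho:=(1-\kappa_0)(1-\kappa_1)$,*
$$
\begin{aligned}
D_{\rm KL}(q\|c^{(t+1)})&\le\rho\,D_{\rm KL}(q\|c^{(t)})&&(t\ge0),\\
D_{\rm KL}(p\|r^{(t+1)})&\le\rho\,D_{\rm KL}(p\|r^{(t)})&&(t\ge1).
\end{aligned}
$$

The gap $\Delta_t$ is the sum of all future marginal errors, so Theorem 2 says that (2) holds term by term. The reason is that two matrices differing by a column scaling obtain their row sums from their column sums through the same Markov kernel. Such a kernel cannot increase relative entropy, and (1) measures how much it removes. Each update reverses the order of the two arguments of $D_{\rm KL}$, and a full iteration restores it.

### 4.3. Asymptotic Rate

The same kernels transport the errors exactly. By (3), the matrix $R_t^T\mathcal D(1/p)$ sends $r^{(t)}$ to $q$ and $p$ to $c^{(t)}$. Likewise, $C_{t+1}\mathcal D(1/q)$ sends $q$ to $r^{(t+1)}$ and $c^{(t)}$ to $p$. Subtracting gives
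$$
q-c^{(t)}=R_t^T\mathcal D(1/p)\,(r^{(t)}-p),\qquad r^{(t+1)}-p=C_{t+1}\mathcal D(1/q)\,(q-c^{(t)}). \tag{4}
$$
Let $\hat A$ be the scaling of $A$ with marginals $p,q$, and set $\tilde A:=\mathcal D(1/\sqrt p)\,\hat A\,\mathcal D(1/\sqrt q)$. Let $\lambda_\infty$ be the second largest eigenvalue of $\tilde A\tilde A^T$, and put $\varepsilon_t:=(r^{(t)}-p)/\sqrt p$.

**Theorem 3 (Asymptotic Rate).** *Under Assumptions 1 and 2,*
$$
\|\varepsilon_{t+1}\|_2\le(\lambda_\infty+o(1))\,\|\varepsilon_t\|_2\qquad\text{as }t\to\infty .
$$
*If $n=2$ and no $\varepsilon_t$ vanishes, then $\|\varepsilon_{t+1}\|_2/\|\varepsilon_t\|_2\to\lambda_\infty$.*

**Remark 2 (Equality Can Fail).** Theorem 4 of Qu et al. is stated as convergence of this ratio to $\lambda_\infty$ for every $n$, while its proof establishes the upper bound. The limit can in fact be smaller. Take $p=q=\mathbf 1_4$, $u^{(0)}=0$, and $A=A_1\otimes A_2$, where
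$$
A_1=\frac14\begin{bmatrix}3&1\\1&3\end{bmatrix},\qquad A_2=\begin{bmatrix}1&1\\1&4\end{bmatrix},\qquad \hat A_2=\frac13\begin{bmatrix}2&1\\1&2\end{bmatrix}.
$$
Here $\hat A_2$ is the doubly stochastic scaling of $A_2$. Since $A_1$ is doubly stochastic, each iterate for $A$ is $A_1$ tensored with the corresponding iterate for $A_2$.

For $A_2$, we have $c^{(0)}=(7/10,13/10)\neq\mathbf 1_2$, and all iterates are invertible. By (4), the errors never vanish, so the case $n=2$ shows that their ratio tends to $1/9$. However, $A_1\otimes\hat A_2$ has singular values $1,\frac12,\frac13,\frac16$, so $\lambda_\infty=1/4$.

## 5. Conclusion

Once the sub-level set is known to be bounded, the global linear convergence of Sinkhorn's algorithm follows from one application of (1) per update. Applied to the displacement from the optimum, the inequality contracts the optimality gap. Applied to the relative change in the marginals, it contracts each term of the series that sums to the gap. Neither argument requires a general convergence theorem.

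## Appendix A. Proofs

### A.1. Proof of Theorem 1

**Outline of Proof.** **I.** The set $\Omega$ contains no ray, so it is compact. **II.** The function $\varphi$ is convex, so each update contracts the gap.

**I.** The set $\Omega$ is non-empty, closed, and convex. Such a set is bounded unless it contains a ray (Rockafellar 1970, Theorem 8.4). It therefore suffices to show that, for every non-zero $(h,k)\perp\mathbf 1_{m+n}$,
$$
g(u+sh,v+sk)=\sum_{ij}P_{ij}(u,v)\,e^{s(h_j-k_i)}+s\,(p^Tk-q^Th)+\text{const}
$$
tends to $+\infty$ as $s\to\infty$. This is clear if $h_j>k_i$ on some edge. Otherwise $h_j\le k_i$ on every edge, and strictly on at least one, because $G$ is connected and $(h,k)$ is not constant. The slope $p^Tk-q^Th$ is then positive:

- Under Assumption 2(a), it equals $\sum_{ij}A'_{ij}(k_i-h_j)>0$.
- Under Assumption 2(b), write it as $\int_{\mathbb R}\big(\sum_{i:k_i>\tau}p_i-\sum_{j:h_j>\tau}q_j\big)\,d\tau$. By (b), the integrand is non-negative, and it is positive when $h_j<\tau<k_i$ for some edge $ij$.

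Hence $\Omega$ is compact and $B<\infty$. By shift invariance, the minimum of $g$ on $\Omega$ is $g^*$.

**II.** Let $(u,v)\in\Omega$ satisfy $\nabla_vg(u,v)=0$, and let $(u+h,v+k)\in\Omega$ minimize $g$. Then $(h,k)\perp\mathbf 1_{m+n}$. For $s\in[0,1]$, set
$$
\varphi(s):=\kappa_0\,g(u+sh,v+sk)-g(u+s\kappa_0h,v).
$$
We have $\varphi'(0)=\kappa_0\,k^T\nabla_vg(u,v)=0$. Since $\kappa_0\le1$, both arguments of $g$ have all their coordinates in $[-B,B]$. Therefore, by (1),
$$
\begin{aligned}
\varphi''(s)&=\kappa_0\sum_{ij}P_{ij}(u+sh,v+sk)\,(h_j-k_i)^2-\kappa_0^2\sum_{ij}P_{ij}(u+s\kappa_0h,v)\,h_j^2\\
&\ge\kappa_0\left(e^{-2B}\lambda-\kappa_0\,e^{2B}l_0\right)\|h\|_2^2=0 .
\end{aligned}
$$
It follows that $\varphi(1)\ge\varphi(0)$, which rearranges to
$$
g(u+\kappa_0h,v)-g^*\le(1-\kappa_0)\big(g(u,v)-g^*\big).
$$
Up to a shift, every column update starts at such a point $(u,v)$. It minimizes $g(\cdot,v)$, so it multiplies the gap by at most $1-\kappa_0$. Afterwards $\nabla_ug=0$, and the same calculation with the blocks exchanged shows that the row update multiplies the gap by at most $1-\kappa_1$. Both factors lie in $[0,1]$, which proves (2). $\square$

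### A.2. Proof of Theorem 2

**Outline of Proof.** **I.** Inequality (1) gives a strong data processing inequality for one update. **II.** Two updates give the theorem. **III.** Summation gives a second proof of (2). From Appendix A.1 we use only the compactness of $\Omega$.

**I.** Let $X,Y$ be the matrices $R_t,C_{t+1}$, in either order. For $s\in[0,1]$, let $Z:=X+s(Y-X)$, with row sums $r$ and column sums $c$. Entrywise, $e^{-2B}A\le Z\le e^{2B}A$.

Since $X$ and $Y$ differ by a column scaling, $Y_{ij}-X_{ij}=Z_{ij}w_j$ for some vector $w$ depending on $s$. Since their totals agree, $\sum_jc_jw_j=0$. Put $\bar w_i:=\sum_jZ_{ij}w_j/r_i$, and let $a$ be the average of the $m+n$ entries of $(w,\bar w)$. Using in turn (1), the bound $c_j\le e^{2B}l_0$, and $\sum_jc_jw_j=0$, we get
$$
\begin{aligned}
\sum_jc_jw_j^2-\sum_ir_i\bar w_i^2&=\sum_{ij}Z_{ij}(w_j-\bar w_i)^2\ \ge\ e^{-2B}\lambda\sum_j(w_j-a)^2\\
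&\ge\kappa_0\sum_jc_j(w_j-a)^2\ \ge\ \kappa_0\sum_jc_jw_j^2 .
\end{aligned}
$$
The derivatives of the marginals in $s$ are $\dot c_j=c_jw_j$ and $\dot r_i=r_i\bar w_i$, so this says
$$
\sum_i\dot r_i^2/r_i\le(1-\kappa_0)\sum_j\dot c_j^2/c_j .
$$
For positive vectors $x,y$ with equal sums, Taylor's formula for $z\log z$ gives
$$
D_{\rm KL}(y\|x)=\int_0^1(1-s)\sum_j\frac{(y_j-x_j)^2}{x_j+s(y_j-x_j)}\,ds .
$$
Multiplying the preceding inequality by $1-s$ and integrating, we obtain
$$
D_{\rm KL}(Y\mathbf 1\|X\mathbf 1)\le(1-\kappa_0)\,D_{\rm KL}(Y^T\mathbf 1\|X^T\mathbf 1).
$$
For the pair $C_t,R_t$, the same holds with rows and columns exchanged and $\kappa_1$ in place of $\kappa_0$.

**II.** Applying these inequalities to two consecutive updates gives
$$
\begin{aligned}
D_{\rm KL}(q\|c^{(t+1)})&\le(1-\kappa_1)\,D_{\rm KL}(r^{(t+1)}\|p)\le\rho\,D_{\rm KL}(q\|c^{(t)}),\\
D_{\rm KL}(p\|r^{(t+1)})&\le(1-\kappa_0)\,D_{\rm KL}(c^{(t)}\|q)\le\rho\,D_{\rm KL}(p\|r^{(t)}),
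\end{aligned}
$$
which is Theorem 2.

**III.** Since $\rho<1$, we have $c^{(t)}\to q$. The gradient of $g$ at the $t$-th iterate is $(c^{(t)}-q,0)$, so convexity gives $\Delta_t\le2B\|c^{(t)}-q\|_1\to0$. The updates preserve $\sum_{ij}P_{ij}$, and so change only the linear terms of $g$. Reading off these changes from (3) and summing,
$$
\Delta_t=\sum_{\tau\ge t}\Big(D_{\rm KL}(q\|c^{(\tau)})+D_{\rm KL}(p\|r^{(\tau+1)})\Big).
$$
Step II, applied to each term, yields $\Delta_{t+1}\le\rho\,\Delta_t$. $\square$

### A.3. Proof of Theorem 3

By (1), $g$ is strictly convex on $\Omega$, so it has a unique minimizer there. Solutions of the balancing problem are the stationary points of $g$, so the matrix at this minimizer is $\hat A$. Theorem 1 and compactness then give $R_t\to\hat A$ and $C_t\to\hat A$. By (4), $\varepsilon_{t+1}=J_t\varepsilon_t$, where
$$
J_t:=\mathcal D(1/\sqrt p)\,C_{t+1}\,\mathcal D(1/q)\,R_t^T\,\mathcal D(1/\sqrt p)\ \longrightarrow\ J:=\tilde A\tilde A^T .
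$$
The matrix $J$ is positive semidefinite, fixes $\sqrt p$, and is similar to the stochastic matrix $\mathcal D(1/p)\hat A\,\mathcal D(1/q)\hat A^T$. Its largest eigenvalue is therefore $1$, and its norm on the orthogonal complement of $\sqrt p$ is $\lambda_\infty$. The vector $\varepsilon_t$ lies in this complement because $r^{(t)}$ and $p$ have equal sums. Hence
$$
\|\varepsilon_{t+1}\|_2\le\big(\lambda_\infty+\|J_t-J\|_2\big)\|\varepsilon_t\|_2 .
$$
If $n=2$, the complement is a line. Then $J\varepsilon_t=\lambda_\infty\varepsilon_t$, and the ratio $\|\varepsilon_{t+1}\|_2/\|\varepsilon_t\|_2$ differs from $\lambda_\infty$ by at most $\|J_t-J\|_2\to0$. $\square$
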